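# Faster Compact Random Mappings via Repeated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian matrix with $m=\mathcal O(n/\varepsilon^2)$ rows sends every unit vector of $\mathbb R^n$ to a vector whose coordinates follow the normal distribution up to error $\varepsilon$. In particular, it embeds $\ell_2^n$ into $\ell_1^m$ with distortion $1+\varepsilon$. Feng and Indyk attained this dimension with a structured map that is evaluated in time $\mathcal O(n\log(n/\varepsilon)/\varepsilon+n\,\mathrm{poly}(\log\log n/\varepsilon))$, where the second term is at least $n/\varepsilon^6$.

We keep the dimension and reduce the time to $\mathcal O(n\log n/\varepsilon+n/\varepsilon^2)$. For $\varepsilon\le1/\log n$, this is a constant number of operations per output coordinate. A single draw of our map works for all Lipschitz test functions and all threshold functions at once. We also show that the term $n\log n/\varepsilon$ is necessary, up to a factor $\log(1/\varepsilon)$, for linear circuits that are as stable as the fast Hadamard transform. Faster algorithms follow for $\ell_2$ to $\ell_1$ embeddings, kernel approximation and adaptive distance estimation.

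## 1 Introduction

Many uses of a Gaussian matrix $\mathcal F\in\mathbb R^{m\times n}$ rest on one property: for all inputs $x$ simultaneously, the coordinates of $\mathcal Fx$ look like a sample from $\mathcal N(0,\|x\|_2^2)$. This property yields almost Euclidean subspaces of $\ell_1^m$ [FLM77, Gor85], uniform kernel approximations, and distance estimates that withstand adaptive queries [CN20, CN22]. Accuracy $\varepsilon$ is reached with $m=\mathcal O(n/\varepsilon^2)$ rows, but each coordinate of $\mathcal Fx$ costs $\Theta(n)$ operations.

Structured matrices are cheaper to apply. Indyk [Ind07] built a fast embedding into $\ell_1$ from uncertainty principles and extractors. Cherapanamjeri and Nelson [CN22] proved a uniform guarantee for randomized Hadamard transforms, which cost $\mathcal O(\log n)$ per coordinate. Both constructions enlarge the dimension. Feng and Indyk removed this loss.

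**Theorem 1.1** ([FI, Theorem 4.1]). *Let $f$ be a Lipschitz function and $\varepsilon\in(0,1/2)$. There is a random $\mathcal F\in\mathbb R^{m\times n}$ with $m=\mathcal O(n/\varepsilon^2)$ that, with constant probability, satisfies*
$$\Big|\frac1m\sum_{i=1}^m f((\mathcal Fx)_i)-\mathbb E_{g\sim\mathcal N(0,1)}f(\|x\|_2g)\Big|\le\mathcal O(\varepsilon)\quad\text{whenever }\|x\|_2\le1 .$$
*Evaluating it takes time $\mathcal O(n\log(n/\varepsilon)/\varepsilon+n\,\mathrm{poly}(\log\log n/\varepsilon))$.*

Their map passes through a vector of length $\Omega(n/\varepsilon^6)$, so its cost per output coordinate grows at least like $\varepsilon^{-4}$. We ask whether this cost can be made constant.

**Our results.** We show that it can, apart from one Hadamard transform of length $\mathcal O(n/\varepsilon)$. Theorem 4.1 gives a map with $m=\mathcal O(n/\varepsilon^2)$ that is sampled and evaluated in time
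$$\mathcal O(n\log n/\varepsilon+n/\varepsilon^2).$$
With probability $0.99$, it satisfies the conclusion of Theorem 1.1 for all $1$-Lipschitz $f$ simultaneously. It also approximates the Gaussian distribution function within $\mathcal O(\varepsilon)$, uniformly over unit vectors.

| Dimension $m$ | Time | References |
|---|---|---|
| $n/\varepsilon^2$ | $n^2/\varepsilon^2$ | [FLM77, Gor85] |
| $n\log^5(n/\varepsilon)/\varepsilon^2$ | $n\log n\log^5(n/\varepsilon)/\varepsilon^2$ | [CN22, CSWZ23] |
| $n/\varepsilon^2$ | $n\log(n/\varepsilon)/\varepsilon+n\,\mathrm{poly}(\log\log n/\varepsilon)$ | [FI] |
| $n/\varepsilon^2$ | $n\log n/\varepsilon+n/\varepsilon^2$ | Theorem 4.1 |

Table 1: Embeddings of $\ell_2^n$ into $\ell_1^m$ with distortion $1+\varepsilon$. Constant factors are omitted.

For constant $\varepsilon$, our time equals that of [FI]. It is asymptotically smaller once $\varepsilon\le(\log n)^{-1/5}$. For $\varepsilon\le1/\log n$ it is $\mathcal O(m)$, the time needed to write the output.

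In the remaining range we give a nearly matching lower bound. Consider linear circuits that amplify rounding errors by no more, in order of magnitude, than the fast Hadamard transform. For $1/\log n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, Theorem 5.2 shows that such a circuit needs size $\Omega(n\log n/(\varepsilon\log(1/\varepsilon)))$ to achieve our guarantee.

Without a stability requirement, our map also benefits from faster Fourier transforms. The algorithm of [Ope26], in its model of exact complex arithmetic, turns our bound into $\mathcal O(n(\log n)^{1-10^{-13}}/\varepsilon+n/\varepsilon^2)$. Later refinements such as [YL26] carry over in the same way. That saving is due entirely to those works.

**Applications.** Section 6 speeds up the three applications considered in [FI] while retaining their dimension bounds. For distance estimation, the guarantee for threshold functions also removes a factor $\log(1/\varepsilon)$ from the cost per stored point. Our kernel guarantee is uniform over a bounded domain. For a fixed pair of points, see the $\mathcal O((n+m)\log n)$-time features of [MSW26].

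### 1.1 Our techniques

Our first step is taken from [FI]. We apply the transpose of a partial Hadamard matrix, which spreads $x$ over $\mathcal O(n/\varepsilon)$ coordinates. We then replace their extractors and Gaussian blocks by *mixing rounds*. A round pairs the coordinates at random and rotates each pair by $\pi/4$. Such steps appear in Wallace's generator of normal variates [Wal96] and in dimension reduction by orthogonal repeated averaging [JPS+20, Chi26]. We duplicate the coordinates between rounds, so that the widths of the late rounds grow geometrically and sum to $\mathcal O(m)$.

A round of width $N$ creates an error of order $\sqrt{n/N}$, which exceeds $\varepsilon$ in all but the last few rounds. We show that later rounds damp this error. As in Fourier proofs of the central limit theorem (see, e.g., [GJT02]), we follow the characteristic function of the coordinates. Up to a random fluctuation, a round replaces $\varphi(s)$ by $\varphi(s/\sqrt2)^2$. An error made $j$ rounds before the end therefore matters at frequency $s\approx2^{-j/2}$, and it is multiplied by $2^j$.

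The fluctuation turns out to be a quadratic form in the numbers $1-\cos(sy_i)$, where $y_i$ are the current coordinates. Its main term thus has order about $s^4\sqrt{n/N}$, and the net effect on the output is about $2^{-j}\sqrt{n/N}$. With $N=m2^{-j}$, these contributions sum to $\mathcal O(\varepsilon)$.

The main work is to prove this uniformly in $x$, since some inputs produce very large coordinates. We bound the effect of these coordinates by the current error in the characteristic function, which gives a closed recursion (Lemma 3.5). A final step forms each output from 20 random coordinates and converts the Fourier estimate into a bound for all test functions.

For the lower bound we adapt Ailon's entropy potentials [Ail13, Ail14]. We truncate the potential so that every gate changes it through a sparse vector. The uniform guarantee forces sparse vectors to be nearly orthogonal to a large part of the range of the map, and this produces the factor $1/\varepsilon$.

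**Future directions.** We bound the expected error, so our success probability is constant, as in [FI]. It would be interesting to obtain an exponentially small failure probability at the same cost, and to remove the factor $\log(1/\varepsilon)$ from the lower bound.

## 2 Preliminaries

**Notations.** Throughout, $n\ge2$, logarithms are natural, and $\log_+u=\max\{0,\log u\}$. We write $a\lesssim b$ for $a\le Cb$, where $C$ denotes an absolute constant that may change between occurrences. We do not optimize constants. The Euclidean ball of radius $s$ is $\mathcal B(0,s)$ and the unit sphere is $\mathcal S^{n-1}$. The letters $g$ and $G$ denote standard Gaussians in $\mathbb R$ and $\mathbb R^n$.

Scalar functions act on vectors coordinatewise. For $y\in\mathbb R^N$, we put $\operatorname{avg}(y)=\frac1N\sum_iy_i$ and $\|y\|_{L_r}=\operatorname{avg}(|y|^r)^{1/r}$. Arithmetic operations, and draws of uniform integers and Gaussians, have unit cost.

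**Definition 2.1.** *For $\mathcal F\in\mathbb R^{m\times n}$, let*
$$\mathsf W(\mathcal F)=\sup_{x\in\mathcal S^{n-1}}\ \sup_{f\ 1\text{-Lipschitz}}\big|\operatorname{avg}f(\mathcal Fx)-\mathbb Ef(g)\big| .$$
*Define $\mathsf K(\mathcal F)$ in the same way, with $f$ ranging over the indicators of half-lines $(-\infty,t]$.*

By rescaling, every $x\in\mathbb R^n$ and every Lipschitz $f$ satisfy
$$\big|\operatorname{avg}f(\mathcal Fx)-\mathbb Ef(\|x\|_2g)\big|\le\mathsf W(\mathcal F)\operatorname{Lip}(f)\|x\|_2.\tag{1}$$

**Definition 2.2.** *An orthogonal $N\times N$ matrix is* flat *if its entries are at most $\sqrt{2/N}$ in absolute value.*

We fix a flat matrix $U$ for each power of two $N$, and let $\mathsf T(N)$ be the cost of applying it. The normalized Hadamard matrix gives $\mathsf T(N)=\mathcal O(N\log N)$. Another choice is the Hartley matrix $N^{-1/2}(\cos+\sin)(2\pi jk/N)$, which costs one discrete Fourier transform and $\mathcal O(N)$ further operations.

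We use the following known results.

**Lemma 2.3** ([RV08]; [FR13, Theorem 12.31]). *Let $u_1,\dots,u_n$ be independent uniformly random columns of a flat matrix of order $N$. There is an absolute constant $C_0\ge1$ such that, if $n\ge C_0k\log^4N$, then with probability at least $1-N^{-\log^3N}$ every $k$-sparse unit vector $v$ satisfies $\sum_j\langle u_j,v\rangle^2\le2n/N$.*

**Lemma 2.4** ([Hoe63, GN10]). *Draw $n$ matrices uniformly from a finite list and apply a convex function to their sum. The expectation under sampling without replacement is at most the expectation under sampling with replacement.*

**Lemma 2.5** (Dudley's inequality; [Ver18, Section 8.1]). *Let $(Z_x)$ be a centered separable process on a metric space with $\mathbb P[|Z_x-Z_{x'}|>u]\le2\exp(-u^2/(K^2d(x,x')^2))$ for all $u>0$. If $\mathsf N(\rho)$ is the covering number at radius $\rho$, then $\mathbb E\sup_{x,x'}|Z_x-Z_{x'}|\lesssim K\int_0^\infty\sqrt{\log\mathsf N(\rho)}\,d\rho$.*

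**Lemma 2.6** (Dual Sudakov inequality [PT86]). *For any norm $\|\cdot\|$ on $\mathbb R^n$, the covering numbers of $\mathcal B(0,s)$ in that norm satisfy $\log\mathsf N(\rho)\lesssim(s\,\mathbb E\|G\|/\rho)^2$.*

**Lemma 2.7** ([Boe24, Theorem 1.1]; [Ver18, Theorem 8.3.23]). *Let $X,X_1,\dots,X_m$ be i.i.d. in $\mathbb R^n$, and consider*
$$\mathbb E\sup_{x\in\mathcal S^{n-1}}\sup_f\Big|\frac1m\sum_if(\langle X_i,x\rangle)-\mathbb Ef(\langle X,x\rangle)\Big| .$$
*If $f$ ranges over $1$-Lipschitz functions, this is at most $C(\mathbb E\|X\|_2^3)^{1/3}/\sqrt m$. If $f$ ranges over indicators of half-lines, it is at most $C\sqrt{n/m}$.*

The second bound is the VC inequality for half-spaces.

## 3 Flattening and Mixing

This section analyzes the two building blocks of our map. Fix $\alpha=1/64$ and the even integer $p=7/\alpha$.

**Definition 3.1.** *A matrix $V\in\mathbb R^{N\times n}$ is* isotropic *if $\|Vx\|_{L_2}=\|x\|_2$ for all $x$. For such $V$ and $s>0$, let*
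$$\Delta_V(s)=\sup_{x\in\mathcal B(0,s)}\big|\operatorname{avg}\cos(Vx)-e^{-\|x\|_2^2/2}\big|,\qquad\lambda(V)=\frac{(\mathbb E\|VG\|_{L_p}^p)^{1/p}}{\sqrt n}.$$

Note that $\lambda(V)\ge1$. In terms of the rows $v_i$ of $V$,
$$\lambda(V)^p=\mathbb Eg^p\cdot\frac1N\sum_i\big(\|v_i\|_2/\sqrt n\big)^p.\tag{2}$$
Repeating all rows the same number of times preserves isotropy, $\Delta_V$ and $\lambda(V)$.

We begin by expressing the uncertainty principle of [FI, Section 3] in terms of $\Delta_V$.

**Lemma 3.2.** *Let $U$ be flat of order $N\ge2n$. Let $V$ consist of the columns of $\sqrt N\,U$ indexed by a uniformly random $n$-element set $\Omega$. Then $V$ is isotropic, $\lambda(V)\lesssim1$, and for all $s>0$,*
$$\mathbb E\Delta_V(s)\lesssim s^2n/N+s^4\log^4N.$$

*Proof.* Isotropy is immediate. The rows have norm at most $\sqrt{2n}$, so $\lambda(V)\lesssim1$ by (2).

Put $k=\max\{1,\lfloor n/(C_0\log^4N)\rfloor\}$. Let $\kappa$ be the maximum of $\sum_{j\in\Omega}\langle Ue_j,v\rangle^2$ over $k$-sparse unit vectors $v$. We claim that $\mathbb E\kappa\le4n/N$. For any $n$ columns, distinct or not, flatness gives $\kappa\le2kn/N$, which settles the case $k=1$. For $k\ge2$, observe that $\kappa$ is a convex function of $\sum_{j\in\Omega}(Ue_j)(Ue_j)^\top$. Lemmas 2.3 and 2.4 then give $\mathbb E\kappa\le\frac{2n}N(1+kN^{-\log^3N})\le4n/N$.

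Let $y=Vx$ with $\|x\|_2\le s$. The $k$ coordinates of largest magnitude contribute at most $\kappa s^2$ to $\operatorname{avg}(y^2)$. Hence every other coordinate has $y_i^2\le N\kappa s^2/k$. Since $0\le\cos u-1+u^2/2\le\min\{u^2,u^4\}$, we get
$$\big|\operatorname{avg}\cos y-1+\|x\|_2^2/2\big|\le\kappa s^2+N\kappa s^4/k .$$
Also $|e^{-\|x\|_2^2/2}-1+\|x\|_2^2/2|\le s^4$. Take the supremum over $x$ and then the expectation, and use $n/k\lesssim\log^4N$. $\square$

**Definition 3.3.** *For even $N$, a* mixing round *$R\in\mathbb R^{N\times N}$ is obtained from a uniformly random perfect matching $M$ of $[N]$. For each $\{i,j\}\in M$ with $i<j$, it sets $(Ry)_i=(y_i+y_j)/\sqrt2$ and $(Ry)_j=(y_i-y_j)/\sqrt2$.*

A round is orthogonal, so it preserves isotropy. To control its fluctuations we use a weighted form of Maurey's martingale argument [Mau79].

**Lemma 3.4.** *Let $h$ be a symmetric function on $[N]^2$ with $|h(i,j)|\le c_i+c_j$, where $c_i\ge0$. Then $X=\sum_{\{i,j\}\in M}h(i,j)$ satisfies*
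$$\mathbb P[|X-\mathbb EX|>u]\le2\exp\big(-u^2/(128\|c\|_2^2)\big).$$

*Proof.* Relabel so that $c_1\ge\dots\ge c_N$. At step $t$, reveal the partner of the smallest unmatched index $i$. Note that $i\ge t$. Consider two possible partners $j$ and $j'$. Replacing the pairs $\{i,j\},\{j',k\}$ by $\{i,j'\},\{j,k\}$ is a bijection between the corresponding completions of the matching. It changes $X$ by at most $2(c_i+c_j+c_{j'}+c_k)\le8c_t$. So the $t$-th difference of the Doob martingale is at most $8c_t$ in absolute value, and Azuma's inequality applies. $\square$

The next lemma is our main estimate.

**Lemma 3.5.** *Let $V\in\mathbb R^{N\times n}$ be isotropic and let $R$ be a mixing round. For all $s>0$,*
$$\mathbb E\Delta_{RV}(\sqrt2s)\le2\Delta_V(s)+C\lambda(V)\sqrt{n/N}\;s^{1-\alpha}\big(s^3+\sqrt{\Delta_V(s)}\big).$$

*Proof.* Write $\Delta=\Delta_V(s)$, $\lambda=\lambda(V)$ and $\sigma=s^3+\sqrt\Delta$. To $x\in\mathcal B(0,s)$ we associate the vectors
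$$y=Vx,\qquad a=1-\cos y,\qquad t=\min\{1,|y|\}.$$
Note that $0\le a\le2t^2$.

**A truncated moment.** We first show that
$$\operatorname{avg}(t^6)\lesssim\sigma^2.\tag{3}$$
Let $P(u)=(1-\cos u)^3=\frac52-\frac{15}4\cos u+\frac32\cos2u-\frac14\cos3u$. For $0\le\tau\le1/3$, the definition of $\Delta$ gives
$$\operatorname{avg}P(\tau y)\le\mathbb EP(\tau\|x\|_2g)+6\Delta\lesssim s^6+\Delta.$$
The continuous function $u\mapsto\int_0^{1/3}P(\tau u)\,d\tau$ is positive for $u\ne0$, has order $u^6$ near zero, and tends to $5/6$ at infinity. It is therefore at least a constant times $\min\{1,|u|\}^6$. Integrating over $\tau$ proves (3).

**Isolating the fluctuation.** Set $Q_x=\frac2N\sum_{\{i,j\}\in M}a_ia_j$ and $Z_x=Q_x-\mathbb EQ_x$. The identity $\cos(y_i+y_j)+\cos(y_i-y_j)=2(1-a_i)(1-a_j)$ gives
$$\operatorname{avg}\cos(\sqrt2RVx)=1-2\operatorname{avg}(a)+Q_x=(\operatorname{avg}\cos y)^2+\big(\mathbb EQ_x-\operatorname{avg}(a)^2\big)+Z_x .$$
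The first term on the right is within $2\Delta$ of $e^{-\|x\|_2^2}$. For the second, we have $\mathbb EQ_x=\frac1{N(N-1)}\sum_{i\ne j}a_ia_j$. Isotropy and (3) then yield
$$\big|\mathbb EQ_x-\operatorname{avg}(a)^2\big|\le\frac{\operatorname{avg}(a^2)}{N-1}\lesssim\frac{\|t\|_{L_2}\|t^3\|_{L_2}}N\lesssim\frac{\min\{1,s\}\sigma}N\le\frac{s^{1-\alpha}\sigma}N .$$
It remains to prove
$$\mathbb E\sup_{x\in\mathcal B(0,s)}|Z_x|\lesssim\lambda\sqrt{n/N}\,s^{1-\alpha}\sigma.\tag{4}$$

**Increments.** Take a second point $x'\in\mathcal B(0,s)$, with associated vectors $y',a',t'$. Put $w=t+t'$ and $\delta=\min\{1,|y-y'|\}$. Coordinatewise, we have $a,a'\le2w^2$ and
$$|a-a'|=2\Big|\sin\frac{y+y'}2\sin\frac{y-y'}2\Big|\le2w\delta .$$
Thus $h(i,j)=a_ia_j-a_i'a_j'$ satisfies $|h(i,j)|\le4(w_i^3+w_j^3)(\delta_i+\delta_j)$.

Define $q$ by $1/p+1/q=1/2$, and set $A=\|w^3\|_{L_q}$ and $B=\|\delta\|_{L_p}$. If $AB=0$ then $h=0$. Otherwise, Young's inequality $uv\le u^{q/2}+v^{p/2}$ shows that $|h(i,j)|\le c_i+c_j$, where
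$$c_i=8AB\big[(w_i^3/A)^{q/2}+(\delta_i/B)^{p/2}\big],\qquad\|c\|_2\le16AB\sqrt N.$$

We bound $A$ and $B$ in turn. Since $w\le2$, we have $A\le8$, and (3) gives $A^q\lesssim\operatorname{avg}(w^6)\lesssim\sigma^2$. As $\sigma\ge s^3$, it follows that $A\lesssim\sigma^{1-2/p}\le\sigma s^{-6/p}$. Hence
$$A\lesssim A_*:=\min\{1,\sigma s^{-6/p}\},\qquad B\le d(x,x'):=\min\{1,\|V(x-x')\|_{L_p}\}.$$
By Lemma 3.4, the process $Z$ satisfies the hypothesis of Lemma 2.5 for the metric $d$, with $K\lesssim A_*/\sqrt N$.

**Chaining.** Let $\rho_0=\lambda s\ge s$. Lemma 2.6, applied to the norm $\|Vx\|_{L_p}$, gives $\log\mathsf N(\rho)\lesssim n\rho_0^2/\rho^2$. For $\rho\le\rho_0$, we first cover at radius $\rho_0$ and then cover each ball by $(3\rho_0/\rho)^n$ balls of radius $\rho$ in the same norm. This gives $\log\mathsf N(\rho)\lesssim n\log(3\rho_0/\rho)$. Since $d\le1$ and $Z_0=0$,
$$\mathbb E\sup_x|Z_x|\lesssim\frac{A_*}{\sqrt N}\int_0^1\sqrt{\log\mathsf N(\rho)}\,d\rho\lesssim\lambda\sqrt{n/N}\,s\,A_*\big(1+\log_+(1/s)\big).$$
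If $s\le1$, then $A_*(1+\log(1/s))\lesssim\sigma s^{-7/p}=\sigma s^{-\alpha}$. If $s>1$, then $A_*\le1\le\sigma s^{-\alpha}$. This proves (4). $\square$

Lastly, we check that $\lambda$ stays bounded over many rounds.

**Lemma 3.6.** *In the setting of Lemma 3.5, $\mathbb E\lambda(RV)^p\le\frac34\lambda(V)^p+C$.*

*Proof.* The odd terms cancel in $(u+v)^p+(u-v)^p$. For even $k$ with $2\le k\le p-2$, we have $u^kv^{p-k}\le u^2v^{p-2}+u^{p-2}v^2$. So for fixed $y$,
$$\mathbb E\|Ry\|_{L_p}^p\le2^{1-p/2}\|y\|_{L_p}^p+C\operatorname{avg}(y^2)\operatorname{avg}(y^{p-2})\le\tfrac34\|y\|_{L_p}^p+C'\|y\|_{L_2}^p .$$
The last step uses $\operatorname{avg}(y^{p-2})\le\|y\|_{L_p}^{p-2}$ and Young's inequality. Substitute $y=VG$ and use $\mathbb E\|G\|_2^p\lesssim n^{p/2}$. $\square$

## 4 Uniform Concentration of Averages

We now assemble the building blocks and prove our main theorem.

**Theorem 4.1.** *Let $n\ge2$, $\varepsilon\in(0,1/2)$ and $m=\lceil n/\varepsilon^2\rceil$. There is a random linear map $\mathcal F\in\mathbb R^{m\times n}$ with*
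$$\mathbb E\big[\mathsf W(\mathcal F)+\mathsf K(\mathcal F)\big]=\mathcal O(\varepsilon).$$
*In particular, with probability at least $0.99$, all $x\in\mathcal B(0,1)$ and all $1$-Lipschitz $f$ satisfy*
$$\Big|\frac1m\sum_{i=1}^mf((\mathcal Fx)_i)-\mathbb Ef(\|x\|_2g)\Big|\le\mathcal O(\varepsilon).$$
*The map can be sampled and evaluated in time $\mathsf T(N_0)+\mathcal O(n/\varepsilon^2+n\sqrt{\log n})$, where $N_0<2n/\varepsilon$. With the Hadamard matrix, this is $\mathcal O(n\log n/\varepsilon+n/\varepsilon^2)$.*

### 4.1 Construction

The parameters are as follows:

- $N_0$ is the least power of two that is at least $n/\varepsilon$;
- $J$ is the least integer with $2^J\ge\varepsilon^{-1}\log^4N_0$;
- for $1\le\ell\le J$, $N_\ell$ is the least power of two that is at least $\max\{2^{\ell-J}n/\varepsilon^2,\ 2^{\alpha J}N_0\}$.

Each $N_{\ell-1}$ divides $N_\ell$, and $N_J\ge m$. The map has three stages, and all random choices are independent.

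1. **Flatten.** Draw $V_0\in\mathbb R^{N_0\times n}$ as in Lemma 3.2.
2. **Mix.** For $\ell=1,\dots,J$, repeat each row of $V_{\ell-1}$ exactly $N_\ell/N_{\ell-1}$ times and apply a mixing round. Call the result $V_\ell$.
3. **Sample.** For each $i\in[m]$, draw uniform indices $I_{i,1},\dots,I_{i,20}\in[N_J]$ and a uniform $\theta_i\in\mathcal S^{19}$. Set
$$(\mathcal Fx)_i=\sum_{k=1}^{20}\theta_{i,k}\,(V_Jx)_{I_{i,k}}.$$

We store only the random choices and apply the stages to $x$ one after another.

**Lemma 4.2.** *This map has the running time stated in Theorem 4.1.*

*Proof.* Apart from one application of $U$, sampling and evaluation cost $\mathcal O(m+\sum_{\ell\ge1}N_\ell)$. Moreover,
$$\sum_{\ell=1}^JN_\ell\le4n/\varepsilon^2+2J2^{\alpha J}N_0 .$$
We have $J\lesssim2^{\alpha J}$ and $2^J\lesssim\varepsilon^{-2}\log^4n$. So the last term is at most $Cn\varepsilon^{-3/2}\log^{1/8}n$, which is at most $Cn(\varepsilon^{-2}+\sqrt{\log n})$ by Young's inequality. Finally, $N_0\log N_0\lesssim n\log n/\varepsilon+n/\varepsilon^2$. $\square$

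### 4.2 Analysis

We first solve the recursion for the mixing stage. We then show that the sampling stage turns the resulting bound into the uniform guarantee.

**Lemma 4.3.** *We have $\mathbb E\lambda(V_J)\lesssim1$, and $\mathbb E\Delta_{V_J}(s)\lesssim\varepsilon(s^{7/4}+s^4)$ for all $s>0$.*

*Proof.* Lemmas 3.2 and 3.6 give $\mathbb E\lambda(V_\ell)^p\lesssim1$, uniformly in $\ell$. Fix $s$ and put
$$s_\ell=2^{(\ell-J)/2}s,\qquad\eta_\ell=\sqrt{n/N_\ell},\qquad D_\ell=s_\ell^{-2}\,\mathbb E\Delta_{V_\ell}(s_\ell).$$
By Lemma 3.2 and the choice of $J$, we have $D_0\lesssim\varepsilon(1+s^2)$.

Condition on $V_{\ell-1}$ and apply Lemma 3.5, at radius $s_{\ell-1}$, to the matrix with repeated rows. Take expectations, separate $\lambda$ from $\sqrt\Delta$ by Cauchy–Schwarz, and divide by $s_\ell^2=2s_{\ell-1}^2$. This gives
$$D_\ell\le D_{\ell-1}+C\eta_\ell s_\ell^{2-\alpha}+C\eta_\ell s_\ell^{-\alpha}\sqrt{D_{\ell-1}}.\tag{5}$$
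The two terms in the definition of $N_\ell$ give $\eta_\ell\le\varepsilon2^{(J-\ell)/2}$ and $\eta_\ell\le\sqrt\varepsilon\,2^{-\alpha J/2}$, respectively. Therefore
$$\sum_{\ell=1}^J\eta_\ell s_\ell^{2-\alpha}\le\varepsilon s^{2-\alpha}\sum_{j\ge0}2^{-j(1-\alpha)/2}\lesssim\varepsilon s^{2-\alpha},$$
$$\sum_{\ell=1}^J\eta_\ell s_\ell^{-\alpha}\le\sqrt\varepsilon\,s^{-\alpha}\sum_{\ell\ge1}2^{-\alpha\ell/2}\lesssim\sqrt\varepsilon\,s^{-\alpha}.$$
Summing (5), we find that $D=\max_\ell D_\ell$ satisfies $D\lesssim\varepsilon(1+s^2)+\sqrt\varepsilon\,s^{-\alpha}\sqrt D$. Hence
$$D\lesssim\varepsilon(1+s^2+s^{-2\alpha})\lesssim\varepsilon(s^{-1/4}+s^2).$$
The lemma follows because $\mathbb E\Delta_{V_J}(s)=s^2D_J$. $\square$

**Lemma 4.4.** *Let $\mu$ be a symmetric probability measure on $\mathbb R$ with variance one. Suppose that, for some $\zeta>0$, its characteristic function satisfies*
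$$|\hat\mu(s)-e^{-s^2/2}|\le\zeta(s^{3/2}+s^5)\quad\text{for all }s>0.$$
*Let $Y\sim\mu^{\otimes20}$, and let $\theta$ be independent of $Y$ and uniform on $\mathcal S^{19}$. Then every Borel function $f$ with $|f(u)|\le1+|u|$ satisfies $|\mathbb Ef(\langle\theta,Y\rangle)-\mathbb Ef(g)|\lesssim\zeta$.*

*Proof.* Both expectations lie in $[-2,2]$, so we may assume $\zeta\le1$. Let $\gamma$ be the law of $g$.

We start with smooth functions of one variable. Suppose that $\phi\in C^7(\mathbb R)$ is supported in $[-3r,3r]$ and that $|\phi^{(k)}|\lesssim r^{-k}$ for $0\le k\le7$. Integration by parts gives $|\hat\phi(s)|\lesssim r(1+r|s|)^{-7}$. By Fourier inversion,
$$\Big|\int\phi\,d(\mu-\gamma)\Big|\lesssim\zeta(r^{-3/2}+r^{-5}).\tag{6}$$
Let $r_*\le1$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $\zeta^{1/6}$. Apply (6) to a nonnegative bump function that equals one on $[-2r,2r]$. This shows that
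$$\mu([-2r,2r])+\gamma([-2r,2r])\lesssim\min\{1,r\}\quad\text{for }r\ge r_*.\tag{7}$$

Now put $F(z)=\mathbb Ef(\langle\theta,z\rangle)$ for $z\in\mathbb R^{20}$. Since $\int F\,d\gamma^{\otimes20}=\mathbb Ef(g)$, we must compare the integrals of $F$ under $\mu^{\otimes20}$ and $\gamma^{\otimes20}$. The density $\omega$ of $\theta_1$ is proportional to $(1-u^2)_+^{17/2}$, so it is of class $C^8$. For $z\ne0$,
$$F(z)=\int f(u)\,\|z\|_2^{-1}\,\omega(u/\|z\|_2)\,du .$$
Differentiating under the integral, we see that the partial derivatives of $F$ of order $k\le7$ are $\mathcal O((1+\|z\|_2)\|z\|_2^{-k})$. Also $|F(z)|\le1+\|z\|_2$ everywhere.

Choose a smooth $\chi:\mathbb R^{20}\to[0,1]$ that equals one on $\mathcal B(0,1)$ and vanishes outside $\mathcal B(0,2)$. Decompose
$$F(z)=F(z)\chi(z/r_*)+\sum_{r=2r_*,4r_*,\dots}F_r(z),\qquad F_r(z)=F(z)\big(\chi(z/r)-\chi(2z/r)\big).$$
Dominated convergence allows us to integrate term by term. By (7), the first piece has integral $\mathcal O(r_*^{20})=\mathcal O(\zeta)$ under either measure.

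The piece $F_r$ is supported on $r/2\le\|z\|_2\le2r$, and its derivatives of order $k\le7$ are $\mathcal O((1+r)r^{-k})$. Replace $\mu$ by $\gamma$ one coordinate at a time. At each step, use (6) for the coordinate being replaced and (7) for the other nineteen. This gives
$$\Big|\int F_r\,d(\mu^{\otimes20}-\gamma^{\otimes20})\Big|\lesssim\zeta\min\{1,r\}^{19}(1+r)(r^{-3/2}+r^{-5})\lesssim\zeta\min\{r^{14},r^{-1/2}\}.$$
The sum over dyadic $r$ is $\mathcal O(\zeta)$. $\square$

*Proof (of Theorem 4.1).* Let $\zeta=\sup_{s>0}\Delta_{V_J}(s)/(s^{3/2}+s^5)$. Since $\Delta_{V_J}$ is nondecreasing, Lemma 4.3 gives
$$\mathbb E\zeta\le32\sum_{s=2^j,\ j\in\mathbb Z}\frac{\mathbb E\Delta_{V_J}(s)}{s^{3/2}+s^5}\lesssim\varepsilon .$$

Condition on $V_J$. The rows of $\mathcal F$ are then independent copies of a random vector $X$. By (2) and the triangle inequality, $(\mathbb E\|X\|_2^3)^{1/3}\le20\lambda(V_J)\sqrt n$.

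For $x\in\mathcal S^{n-1}$, let $\mu_x$ be the law of a uniformly random coordinate of $V_Jx$ multiplied by a random sign. It has variance one and characteristic function $\operatorname{avg}\cos(sV_Jx)$, so it satisfies the hypothesis of Lemma 4.4. The law of $\theta$ is invariant under sign changes of its coordinates. Hence $\langle X,x\rangle$ has the law of $\langle\theta,Y\rangle$ with $Y\sim\mu_x^{\otimes20}$, and
$$|\mathbb Ef(\langle X,x\rangle)-\mathbb Ef(g)|\lesssim\zeta .$$
This holds for all unit $x$ and all indicators $f$. After subtracting $f(0)$, it also holds for all $1$-Lipschitz $f$. Lemma 2.7 now yields
$$\mathbb E\big[\mathsf W(\mathcal F)+\mathsf K(\mathcal F)\mid V_J\big]\lesssim\zeta+\lambda(V_J)\sqrt{n/m}.$$
The right side has expectation $\mathcal O(\varepsilon)$. Markov's inequality and (1) give the statement with probability $0.99$, and Lemma 4.2 gives the running time. $\square$

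## 5 Lower Bound for Stable Circuits

In this section we show that a stable computation cannot avoid the term $n\log n/\varepsilon$, up to a factor $\log(1/\varepsilon)$.

**Definition 5.1.** *A* linear circuit *is a directed acyclic graph with $n$ designated sources (inputs), $m$ other designated sinks (outputs), and out-degrees at most two. Each wire $e=(u,v)$ has a real weight $c_e$. Each non-input node holds the weighted sum of the values entering it. The* size *is the number of wires.*

*Suppose that the circuit computes $\mathcal Fx$. Write the value of a node $v$ as $\langle a_v,x\rangle$. Let $b_v\in\mathbb R^m$ be the change in $\mathcal Fx/\sqrt m$ caused by adding one to that value. The* noise gain *of the circuit is*
$$\Sigma=\frac1n\sum_{e=(u,v)}c_e^2\|a_u\|_2^2\|b_v\|_2^2 .$$

To interpret $\Sigma$, let every wire suffer an independent centered relative error of variance $\nu^2$, and let $x$ be uniform on the sphere. To first order, the mean squared error of $\mathcal Fx/\sqrt m$ is then $\nu^2\Sigma$. The fast Hadamard transform has noise gain $\log_2n$. With that transform, our map has a circuit of size $\mathcal O(n\log n/\varepsilon+n/\varepsilon^2)$ and expected noise gain $\mathcal O(\log(n/\varepsilon))$; see Appendix A.

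**Theorem 5.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n^{-1/4}\le\varepsilon\le\varepsilon_0$, and let $\mathcal F\in\mathbb R^{m\times n}$ satisfy $\mathsf W(\mathcal F)\le\varepsilon$, where $m$ is arbitrary. Every linear circuit for $\mathcal F$ of size $L$ and noise gain $\Sigma$ has*
$$L\,\Sigma\gtrsim\frac{n\log^2n}{\varepsilon\log(1/\varepsilon)}.$$

The proof uses two claims. The first extracts an uncertainty principle from the uniform guarantee.

**Claim 5.3.** *Let $\kappa=C\varepsilon\log(1/\varepsilon)$ for a suitable constant $C$. There are a matrix $H$, obtained from $\mathcal F/\sqrt m$ by setting some rows to zero, and an orthogonal projection $P$ of rank at least $n/2$ such that:*

1. *$\|Hx\|_2^2\ge(1-\kappa)\|x\|_2^2$ for all $x$, and $\|H\|_F^2\le(1+\kappa)n$;*
2. *$|\langle HPx,z\rangle|\le2\sqrt\kappa\,\|x\|_2\|z\|_2$ whenever $z$ has at most $\varepsilon m$ nonzero entries.*

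*Proof.* Let $\rho_i\sqrt n$ be the norm of row $i$ of $\mathcal F$. Average (1) over $x=G/\sqrt n$, and note that $\mathbb E\big|\|x\|_2-1\big|\le\sqrt{2/n}\le2\varepsilon$. We obtain
$$\Big|\frac1m\sum_i\mathbb Ef(\rho_ig)-\mathbb Ef(g)\Big|\le3\varepsilon\operatorname{Lip}(f).\tag{8}$$
The choices $f(u)=\cos u$ and $f(u)=\cos(\sqrt2u)$ give $\frac1m\sum_i(e^{-\rho_i^2/2}-e^{-1/2})^2\lesssim\varepsilon$. So the set $B=\{i:\rho_i>2\}$ has size $\mathcal O(\varepsilon m)$. We obtain $H$ by setting these rows to zero.

Let $r^2=16\log(1/\varepsilon)$ and $\phi(u)=\min\{u^2,r^2\}$. This function is $2r$-Lipschitz, and $\mathbb E\phi(\rho g)\ge\rho^2-16\varepsilon^2$ for $0\le\rho\le2$. Hence (8) gives
$$\|H\|_F^2/n=\frac1m\sum_{i\notin B}\rho_i^2\le1+\kappa .$$
For a unit vector $x$ and a set $S$ with $|S|\le\varepsilon m$, inequality (1) gives
$$\|(Hx)_{[m]\setminus S}\|_2^2\ge\operatorname{avg}\phi(\mathcal Fx)-r^2|B\cup S|/m\ge1-\kappa.\tag{9}$$
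This proves the first item.

The eigenvalues of $H^\top H$ are at least $1-\kappa$ and have mean at most $1+\kappa$. So at least half of them are at most $1+3\kappa$. Let $P$ project onto the span of the corresponding eigenvectors. For a unit vector $x$ in this span, (9) implies $\|(Hx)_S\|_2^2\le4\kappa$. This proves the second item. $\square$

Put $\tau=n^{1/4}$. Define $\psi:\mathbb R^m\to\mathbb R^m$ by $\psi(0)=0$ and
$$\psi(b)_i=b_i\log_+(\tau|b_i|/\|b\|_2).$$
The vector $\psi(b)$ has at most $\sqrt n$ nonzero entries, and $\psi(cb)=c\psi(b)$ for all real $c$. This is a truncation of the Kalton–Peck map [KP79], and it is approximately additive in the same sense.

**Claim 5.4.** $\|\psi(b+b')-\psi(b)-\psi(b')\|_2\le3(\|b\|_2+\|b'\|_2)$.

*Proof.* Let $T=\|b\|_2+\|b'\|_2$, which we may assume positive, and let $t_i=|b_i|+|b_i'|$. Consider the linear map $\Lambda(z)_i=z_i\log_+(\tau t_i/T)$. For $z\in\{b,b',b+b'\}$,
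$$|\psi(z)_i-\Lambda(z)_i|\le|z_i|\log(T/\|z\|_2)+|z_i|\log(t_i/|z_i|).$$
We have $u\log(t/u)\le t/e$ for $0\le u\le t$, and $\|t\|_2\le T$. So $\|\psi(z)-\Lambda(z)\|_2\le2T/e\le T$. The claim follows because $\Lambda$ is additive. $\square$

*Proof (of Theorem 5.2).* We choose $\varepsilon_0$ small, so that $\kappa$ is small and $n$ is large. Then $H$ is injective. Hence $m\ge n$ and $\varepsilon m\ge3\sqrt n$.

Give each node the potential $\Phi(v)=\langle HPa_v,\psi(b_v)\rangle$. Non-input nodes satisfy $a_v=\sum_{e=(u,v)}c_ea_u$, and non-output nodes satisfy $b_u=\sum_{e=(u,v)}c_eb_v$. For a non-output node $u$, set
$$z_u=\sum_{e=(u,v)}\psi(c_eb_v)-\psi(b_u).$$
Group the sum $\sum_{e=(u,v)}c_e\langle HPa_u,\psi(b_v)\rangle$ first by $v$ and then by $u$. Comparing the two results gives
$$\sum_{v\text{ output}}\Phi(v)-\sum_{v\text{ input}}\Phi(v)=\sum_{u\text{ non-output}}\langle HPa_u,z_u\rangle.\tag{10}$$

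At output $i$, the vector $a_v$ is row $i$ of $\mathcal F$, and $\psi(b_v)=(\log\tau)e_i/\sqrt m$. So the outputs contribute
$$\|HP\|_F^2\log\tau\ge\tfrac12(1-\kappa)n\log\tau .$$
At input $j$, we have $a_v=e_j$ and $b_v=\mathcal Fe_j/\sqrt m$. The rows set to zero do not affect $\Phi(v)$. On the other rows, $|\psi(b_v)_i|\le|(He_j)_i|\log\tau$. By Claim 5.3, the inputs contribute at most
$$2\sqrt\kappa\log\tau\sum_j\|He_j\|_2\le3\sqrt\kappa\,n\log\tau .$$
Thus the left side of (10) is at least $\frac14n\log\tau$.

Each $z_u$ has at most $3\sqrt n\le\varepsilon m$ nonzero entries. By Claims 5.3 and 5.4 and Cauchy–Schwarz, the right side of (10) is at most
$$6\sqrt\kappa\sum_{e=(u,v)}|c_e|\,\|a_u\|_2\|b_v\|_2\le6\sqrt{\kappa Ln\Sigma}.$$
Squaring the resulting inequality proves the theorem. $\square$

## 6 Applications

We derive faster versions of the three applications in [FI]. In each proof we run Theorem 4.1 with the accuracy parameter divided by a sufficiently large constant. All statements take $\varepsilon\in(0,1/2)$.

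### 6.1 $\ell_2$ to $\ell_1$ Embedding

**Corollary 6.1.** *There is a random $A\in\mathbb R^{m\times n}$ with $m=\mathcal O(n/\varepsilon^2)$ that, with probability at least $0.99$, satisfies $\|x\|_2\le\|Ax\|_1\le(1+\varepsilon)\|x\|_2$ for all $x$. It is evaluated in time $\mathcal O(n\log n/\varepsilon+n/\varepsilon^2)$.*

*Proof.* Taking $f(u)=|u|$ in (1) gives $\big|\|\mathcal Fx\|_1/m-\sqrt{2/\pi}\,\|x\|_2\big|\le\mathsf W(\mathcal F)\|x\|_2$. Let $A$ be a suitable multiple of $\mathcal F$. $\square$

### 6.2 Kernel Approximation

**Corollary 6.2.** *Let $D\ge1$. There is a random map $\Psi:\mathbb R^n\to\mathbb R^{\mathcal O(nD^2/\varepsilon^2)}$ that, with probability at least $0.99$, satisfies*
$$\big|\langle\Psi(x),\Psi(x')\rangle-e^{-\|x-x'\|_2^2/2}\big|\le\varepsilon\quad\text{whenever }\|x-x'\|_2\le D.$$
*It is evaluated with $\mathcal O(nD\log n/\varepsilon+nD^2/\varepsilon^2)$ arithmetic and trigonometric operations.*

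*Proof.* Draw $\mathcal F$ so that $\mathsf W(\mathcal F)\le\varepsilon/D$ with probability at least $0.99$. Use the Fourier features $\Psi(x)=m^{-1/2}(\cos\mathcal Fx,\sin\mathcal Fx)$ of [RR07]. Their inner product is $\operatorname{avg}\cos(\mathcal F(x-x'))$, so (1) applies with $f=\cos$. $\square$

### 6.3 Distance Estimation

**Corollary 6.3.** *There is a data structure for points $x_1,\dots,x_k\in\mathbb R^n$ that uses $\mathcal O(n/\varepsilon^2)$ words and $\mathcal O(n\log n/\varepsilon+n/\varepsilon^2)$ insertion time per point, besides the description of $\mathcal F$. Its initialization succeeds with probability at least $0.99$. In that case, given a possibly adaptive query $q$ and $\delta\in(0,1/2)$, it returns all distances $\|q-x_j\|_2$ within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. The query time is*
$$\mathcal O\big(n\log n/\varepsilon+(n+k\log(k/\delta))/\varepsilon^2\big).$$

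*Proof.* As in [CN22], we store the vectors $\mathcal Fx_j$ and sample fresh coordinates for every query. Initialization succeeds if $\mathsf K(\mathcal F)\le c\varepsilon$, where $c$ is a small constant.

Given $q$, compute $\mathcal Fq$ and draw $\mathcal O(\log(k/\delta)/\varepsilon^2)$ uniform indices $i$. For each $j$, return the median of the sampled values $|(\mathcal Fq-\mathcal Fx_j)_i|$, divided by the median $\beta$ of $|g|$. Medians are found in linear time, which gives the stated query time.

The answer is exact if $q=x_j$. Otherwise, note that the density of $|g|$ is bounded below on $[\beta/2,3\beta/2]$. For small $c$, a fraction at most $\frac12-\Omega(\varepsilon)$ of all $m$ values therefore lies below $(1-\varepsilon)\beta\|q-x_j\|_2$. The same holds for the values above $(1+\varepsilon)\beta\|q-x_j\|_2$. This is true for every $q$, however it was chosen. Hoeffding's inequality and a union bound over $j$ complete the proof. $\square$

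## References

- [Ail13] N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. arXiv:1305.4745, 2013.
- [Ail14] N. Ailon. An $n\log n$ lower bound for Fourier transform computation in the well conditioned model. arXiv:1403.1307, 2014.
- [Boe24] M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.
- [Chi26] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.
- [CN20] Y. Cherapanamjeri and J. Nelson. On adaptive distance estimation. *NeurIPS*, 2020.
- [CN22] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022.
- [CSWZ23] Y. Cherapanamjeri, S. Silwal, D. P. Woodruff, and S. Zhou. Optimal algorithms for linear algebra in the current matrix multiplication time. *SODA*, 2023.
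- [FI] Y. Feng and P. Indyk. Fast and compact random mappings with uniform guarantees and applications.
- [FLM77] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
- [FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- [GJT02] T. Goudon, S. Junca, and G. Toscani. Fourier-based distances and Berry–Esseen like inequalities for smooth densities. *Monatsh. Math.* 135, 2002.
- [GN10] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- [Ind07] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.
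- [JPS+20] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069, 2020.
- [KP79] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255, 1979.
- [Mau79] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288, 1979.
- [MSW26] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- [Ope26] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.
- [PT86] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 1986.
- [RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- [RV08] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
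- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [Wal96] C. S. Wallace. Fast pseudorandom generators for normal and exponential variates. *ACM Trans. Math. Software* 22, 1996.
- [YL26] Z. Yao and S. Liu. A numerical refinement of an exact discrete Fourier transform bound. arXiv:2611.01257, 2026.

## A Noise gain of the construction

**Lemma A.1.** *With the Hadamard matrix, the map of Section 4.1 has a linear circuit of size $\mathcal O(n\log n/\varepsilon+n/\varepsilon^2)$ with $\mathbb E\Sigma=\mathcal O(\log(n/\varepsilon))$.*

*Proof.* Condition on the first two stages. Implement them by one layer that pads and scales the input, followed by $\mathcal O(\log(n/\varepsilon))$ butterfly, doubling and mixing layers. Each of the latter preserves the $L_2$ norm. The wires entering a layer of width $N$ satisfy $\sum_ec_e^2\|a_u\|_2^2=Nn$.

The coordinates of each $\theta_i$ are centered and uncorrelated. So the matrix $S$ of the sampling stage satisfies $\mathbb E\|Sz\|_2^2/m=\|z\|_{L_2}^2$. Hence $\mathbb E\|b_v\|_2^2=1/N$ for every node in a layer of width $N$, and each layer contributes exactly one to $\mathbb E\Sigma$.

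In the sampling stage, coordinate $i$ is requested $K_i\sim\mathrm{Bin}(20m,1/N_J)$ times. Since $m\le N_J$, we have $\mathbb EK_i^2\lesssim m/N_J$. Serve these requests by a path of $K_i$ copies, each with one wire to an output. This uses $2K_i$ wires for coordinate $i$, and $40m$ wires in all. Given the indices, each wire serving coordinate $i$ has $\mathbb E[c_e^2\|b_v\|_2^2]\le K_i/m$. If $v_i$ denotes row $i$ of $V_J$, the contribution of this stage to $\mathbb E\Sigma$ is at most
$$\frac2{nm}\sum_i\|v_i\|_2^2\,\mathbb EK_i^2\lesssim1 .$$
The size bound follows as in Lemma 4.2. $\square$
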